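# Data-driven tests from rate-optimal estimators: how many models are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model with noise level $n^{-1/2}$, let a penalized rule select one of $M$ linear models, and let the resulting projection estimator be used to test for the presence of a signal. We determine, up to constants, the best separation radius over a Sobolev ball of smoothness $\beta$, for every $M\ge2$ and every bound on the estimation risk above a constant multiple of the minimax risk. The models and the nonrandom penalties are arbitrary, and the lower bounds cover all tests that depend only on the selected model and the estimator. The estimator and the test can both be rate-minimax if and only if $\log M$ is at least of order $n^{1/((2\beta+1)(4\beta+1))}$.

Langovoy conjectured that Birgé–Massart penalties do not give adaptively optimal tests. We prove this for every family of models in which the smallest penalty and the Kraft sum of the weights stay bounded. Without such a restriction the conjecture fails: the Birgé–Massart oracle bound and the test can both have the optimal adaptive rates for all $\beta\in[\beta_1,\beta_2]$ if and only if $\beta_2\le2\beta_1$.

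## 1. Introduction

A data-driven goodness-of-fit test is built in two steps. A penalized criterion selects a model, and a quadratic statistic is computed in the selected model. The statistic goes back to Neyman [1937], and its combination with Schwarz's rule to Ledwina [1994]. Langovoy [2007] introduced a general class of such procedures, the data-driven NT-tests, and studied their consistency for a wide range of penalties.

One attraction of this class is that penalties designed for estimation can be reused. Example 4 of Langovoy [2007] takes the penalized projection estimator of Birgé and Massart [2001], for an arbitrary family of linear models, and uses its squared norm as a test statistic. A single selection then yields both an estimate and a test. Langovoy conjectures there, in passing, that these penalties will not make the test adaptively optimal.

The benchmarks for the two tasks are classical. For smoothness $\beta$, the minimax rate of estimation is $n^{-\beta/(2\beta+1)}$ (Pinsker [1980]) and the minimax rate of testing is $n^{-2\beta/(4\beta+1)}$ (Ingster [1993]). When $\beta$ is unknown, the testing rate becomes $(\sqrt{\log\log n}/n)^{2\beta/(4\beta+1)}$ (Spokoiny [1996]).

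Guerre and Lavergne [2005] point out that Akaike's and Schwarz's criteria, applied to standard smoothers, lead to tests with essentially the estimation rate. They recover the adaptive testing rate by using a smaller penalty. Baraud, Huet and Laurent [2003] and Fromont and Laurent [2006] reach it by multiple testing. These procedures are designed for testing alone. They leave open whether some other family of models, with some other penalty, could serve both purposes. We know of no earlier lower bound that applies to all families and all penalties.

### 1.1. Main contributions

We answer this question for Sobolev balls in the Gaussian model of Langovoy's example, with nonrandom penalties.

Suppose that at most $M\ge2$ models are allowed and that the quadratic risk must not exceed $r/n$, where $r$ is at least a large constant times $n^{1/(2\beta+1)}$. Theorem 2 shows that the best separation radius is of order $k_*^{-\beta}$, where

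$$
k_*=\min\Big\{n^{\frac{2}{4\beta+1}},\ \big(n\sqrt{r\log M}\big)^{\frac1{2\beta+1}},\ Mr\Big\}. \tag{1}
$$

For instance, let $\beta=1$ and let the estimator be rate-minimax. With nested models the best radius is $n^{-1/3}$. With $n$ arbitrary models it is $n^{-7/18}(\log n)^{-1/6}$. The minimax radius $n^{-2/5}$ becomes attainable when $\log M$ reaches the order $n^{1/15}$.

For Birgé–Massart penalties, Theorem 3 bounds the radius from below in terms of the smallest penalty and the weights. This proves the conjecture for the usual choices, whatever the family of models. Theorem 4 shows that suitable families do give adaptively optimal tests. This is compatible with a rate-optimal oracle bound on $[\beta_1,\beta_2]$ exactly when $\beta_2\le2\beta_1$.

The closest technical precedents are in convex geometry. Building on Nazarov [2003], De, Nadimpalli and Servedio [2023] show that $\exp(\Theta(\sqrt k))$ halfspaces are necessary and sufficient to approximate the $k$-dimensional ball in Gaussian measure. Their lower bound rests on the fact that the Gaussian measure of a polytope with $M$ facets changes at rate $O(\log M)$ under dilation. They also approximate $\ell_p$ balls by constraints on random sets of coordinates.

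Our Theorem 1 is a dilation bound for models of arbitrary dimensions and for tests whose acceptance regions need not be convex. The matching construction is explicit, and it has power uniformly over all directions of the signal.

Several ingredients are borrowed. Conditioning on a convex selection event is familiar from selective inference (Lee et al. [2016]). Lemma 2 is a form of the entropy bound on selection bias of Russo and Zou [2016]. Graphs of polynomials, that is, Reed–Solomon codewords, were used as set systems by Nisan and Wigderson [1994]. The averaging over a group in Proposition 2 follows the idea of Mudholkar [1966].

### 1.2. Paper outline

Section 2 gives the definitions and two running examples. Section 3 contains the lower bounds and Section 4 the construction. Section 5 combines them into the main theorems. All proofs are in the Appendix.

## 2. Data-driven statistics in the Gaussian model

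### 2.1. Basic definitions

We observe

$$
Y_j=\sqrt n\,\theta_j+Z_j,\qquad j=1,2,\dots,
$$

where $\theta\in\ell^2$ and the $Z_j$ are independent standard normal variables. We identify $\mathbb R^k$ with the span of the first $k$ coordinate vectors. For $\beta>0$ put

$$
\Theta_\beta=\Big\{\theta:\ \sum_j j^{2\beta}\theta_j^2\le1\Big\}.
$$

**Problem:** estimate $\theta\in\Theta_\beta$ and test $H_0:\theta=0$, using one selection rule for both.

Fix $\alpha\in(0,1/4]$. The letters $c,C$ denote positive constants that depend at most on $\alpha$, on the smoothness parameters, and on the constant $K$ of Definition 3.

**Definition 1 (Selection schemes).** A *scheme* is a finite list of finite-dimensional subspaces $V_m\subset\ell^2$, called models, together with real numbers $\pi(m)$, called penalties. Both are nonrandom and may depend on $n$. Let $D_m=\dim V_m$, and let $\Pi_m$ be the orthogonal projection onto $V_m$. Put

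$$
T_m=\|\Pi_mY\|^2,\qquad S=\min\operatorname*{arg\,max}_m\{T_m-\pi(m)\},\qquad \hat\theta=n^{-1/2}\,\Pi_SY .
$$

The data-driven statistic is $T_S=n\|\hat\theta\|^2$. The normalized risk is

$$
R(\beta)=\sup_{\theta\in\Theta_\beta}nE_\theta\|\hat\theta-\theta\|^2 .
$$

**Definition 2 (Post-selection tests).** A *post-selection test* is a measurable function $\psi=\psi(S,\hat\theta)$ with values in $[0,1]$. It has level $\alpha$ if $E_0\psi\le\alpha$. Its *separation radius* is

$$
\rho(\psi,\beta)=\inf\big\{\rho>0:\ E_\theta\psi\ge1-\alpha\ \text{ for all }\theta\in\Theta_\beta\text{ with }\|\theta\|\ge\rho\big\}.
$$

This class contains the tests $1\{T_S>t\}$. It also allows any centering or standardization of $T_S$ that depends on $S$.

We write

$$
k_{\rm e}=n^{1/(2\beta+1)},\qquad k_{\rm t}=n^{2/(4\beta+1)},\qquad\text{so that}\quad k_{\rm e}\le k_{\rm t}\le k_{\rm e}^2 .
$$

The minimax value of the normalized risk is of order $k_{\rm e}$. For large $n$, every level $\alpha$ test based on $Y$ satisfies

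$$
\rho(\psi,\beta)\ge c\,k_{\rm t}^{-\beta}, \tag{2}
$$

and this order is attainable (Ingster [1993], Baraud [2002]).

**Definition 3 (Birgé–Massart schemes).** Let $K>1$. A *BM scheme with constant $K$* is a scheme equipped with weights $x_m>0$ such that

$$
\pi(m)\ge K\big(\sqrt{D_m}+\sqrt{2x_m}\big)^2\quad\text{for all }m. \tag{3}
$$

Its *Kraft sum* is $\Sigma=\sum_me^{-x_m}$, and its *oracle bound* is

$$
B(\beta)=\sup_{\theta\in\Theta_\beta}\min_m\big\{n\|\theta-\Pi_m\theta\|^2+\pi(m)\big\}+1+\Sigma .
$$

The theorem of Birgé and Massart [2001], in the form given in Massart [2007, Theorem 4.2], implies that every BM scheme satisfies

$$
R(\beta)\le C_K\,B(\beta), \tag{4}
$$

where $C_K\ge1$ depends only on $K$.

### 2.2. Examples of model families

**Example 1. Nested models.** Here $V_1\subset V_2\subset\cdots$, as in Definition 2 of Langovoy [2007]. The choice $V_m=\mathbb R^m$, $\pi(m)=m\log n$ gives the Gaussian version of the data-driven Neyman test. □

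**Example 2. Graphs of polynomials.** Let $q\ge2$ be a power of two, and let $\ell,d,b,u$ be positive integers with

$$
\ell\le q,\qquad h:=d\log q\le \ell/400,\qquad b\ge8. \tag{5}
$$

Fix a set $\mathcal X$ of $\ell$ elements of the field $\mathbb F_q$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $d$, so that $|\mathcal P|=e^h$.

Put $k=u\ell qb$, and label the first $k$ coordinates by the elements of

$$
\{1,\dots,u\}\times\mathcal X\times\mathbb F_q\times\{1,\dots,b\}.
$$

For $f=(f_1,\dots,f_u)\in\mathcal P^u$, let $V_f$ be spanned by all coordinates with labels of the form $(l,x,f_l(x),i)$. This gives $e^{uh}$ models of dimension $u\ell b$. Each of the first $k$ coordinates belongs to a fraction $1/q$ of them. We write

$$
D=\ell b,\qquad \sigma=\sqrt{D/h}. \qquad\square
$$

## 3. Data-driven tests: lower bounds

### 3.1. Power against Gaussian alternatives

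Fix $k$. For $v\ge0$, let $\theta_1,\dots,\theta_k$ be independent $N(0,v/n)$ variables, independent of the noise, and let the other coordinates of $\theta$ vanish. Denote the resulting law and expectation by $\mathbb P_v$ and $\mathbb E_v$. Put

$$
\kappa_v=\mathbb E_v\min(D_S,k),\qquad \eta_v=1-\sum_m\mathbb P_v(S=m)\log\mathbb P_v(S=m).
$$

Thus $\eta_v-1$ is the entropy of the selected index.

**Theorem 1.** *For every scheme, every post-selection test $\psi$, every $k\ge1$ and every $v\ge0$,*

$$
\frac{d}{dv}\,\mathbb E_v\psi\ \le\ 3\sqrt{\kappa_v\eta_v}+6\eta_v . \tag{6}
$$

For an unrestricted test, the left side can be of order $\sqrt k$. By (6), a post-selection test can be that sensitive only if the selected dimension or the entropy of the selection is large.

### 3.2. Selection rules with small risk

A bound on the risk limits the selected dimension, and the number of models limits the entropy.

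**Proposition 1.** *Let $r\ge1$ and $M\ge2$. Consider a scheme with at most $M$ models and $R(\beta)\le r$. Let $\psi$ be a post-selection test of level $\alpha$.*

*(a) If $\log M\le r$, then*

$$
\rho(\psi,\beta)\ge c\,\big(n\sqrt{r\log M}\big)^{-\beta/(2\beta+1)}\qquad\text{and}\qquad \rho(\psi,\beta)\ge c\,(Mr)^{-\beta}.
$$

*(b) If the models are nested, then $\rho(\psi,\beta)\ge c\,r^{-\beta}$, whatever their number.*

**Example 1 (continued).** With nested models, a rate-minimax estimator forces the radius to be at least of order $n^{-\beta/(2\beta+1)}$. Conversely, a rate-minimax test forces $R(\beta)$ to be at least of order $k_{\rm t}$. The conflict noted by Guerre and Lavergne [2005] for standard criteria therefore holds for every nested family and every penalty. □

## 4. Data-driven tests: construction

### 4.1. Scanning over graphs of polynomials

Under $H_0$, each statistic $T_f$ of Example 2 with $u=1$ fluctuates on the scale $\sqrt D$. Their maximum fluctuates only on the scale $\sigma=\sqrt{D/h}$ (Lemma 4 in the Appendix). This is how a large family gains power without large models.

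**Proposition 2.** *There is an absolute constant $C_1$ with the following property. In Example 2, for every $z\ge u$ there is $t>0$ such that $P_0(\max_fT_f>t)\le e^{-z}$ and*

$$
P_\theta\big(\max_fT_f\le t\big)\le2e^{-z}\qquad\text{whenever}\qquad n\sum_{j\le k}\theta_j^2\ge C_1zq\sigma .
$$

**Example 2 (continued).** Take $u=1$, $\ell=q$, $b=8$, and $d$ as large as (5) allows. The models then have dimension of order $\sqrt k$. Their maximum detects every signal with $n\sum_{j\le k}\theta_j^2\ge C\sqrt k$, as does the chi-square test on all $k$ coordinates. □

### 4.2. From scans to selection rules

**Proposition 3.** *Let $K>1$ and $p\ge1$, and let $\mathcal D$ be a finite nonempty set of positive integers. Let $\mathcal C_j$ be finitely many families of subspaces, with at most $e^p$ members in total, each of dimension at most $p$. Let the thresholds $t_j\ge0$ satisfy*

$$
\sum_jP_0\big(\max_{m\in\mathcal C_j}T_m>t_j\big)\le\alpha/2 .
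$$

*Then these subspaces, together with $\{0\}$ and the spaces $\mathbb R^N$ for $N\in\mathcal D$, carry a BM scheme with constant $K$ such that:*

1. *$\Sigma\le2$ and $\min_m\pi(m)=6Kp$;*
2. *the test $1\{T_S>0\}$ has level $\alpha$, and it rejects whenever $\max_{m\in\mathcal C_j}T_m>t_j$ for some $j$;*
3. *for all $\beta>0$, with a constant $A$ depending only on $\alpha$ and $K$,*

$$
B(\beta)\le6Kp+3+\min_{N\in\mathcal D}\big(nN^{-2\beta}+AN\big).
$$

## 5. Optimality theorems

### 5.1. Arbitrary penalties

Let $\rho^*(r,M)$ be the infimum of $\rho(\psi,\beta)$ over all schemes with at most $M$ models and $R(\beta)\le r$, and over all their post-selection tests of level $\alpha$.

**Theorem 2 (Risk, power and the number of models).** *Fix $\beta>0$. There are constants $C_0,n_0$, depending only on $\alpha$ and $\beta$, such that for all $n\ge n_0$, $r\ge C_0k_{\rm e}$ and $M\ge2$,*

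$$
c\,k_*^{-\beta}\le\rho^*(r,M)\le C\,k_*^{-\beta},
$$

*where $k_*$ is given by (1). The upper bound is attained by a test of the form $1\{T_S>t\}$.*

**Corollary 1.** *Fix $C'\ge C_0$ and let $M_n\ge2$. Then $\rho^*(C'k_{\rm e},M_n)=O(n^{-2\beta/(4\beta+1)})$ if and only if*

$$
\liminf_{n\to\infty}\ n^{-\frac1{(2\beta+1)(4\beta+1)}}\log M_n>0 .
$$

### 5.2. Birgé–Massart penalties

Adding a constant to all penalties does not change $S$, and a large enough constant turns any scheme into a BM scheme. A lower bound specific to BM schemes must therefore involve the size of the penalties. Put

$$
\pi_*=1+\min_m\pi(m)+\max(0,\log\Sigma).
$$

**Theorem 3 (Testing with Birgé–Massart penalties).** *Fix $K>1$ and $\beta>0$.*

*(a) For every BM scheme with constant $K$ and every post-selection test of level $\alpha$,*

$$
\rho(\psi,\beta)\ge c\,(n\pi_*)^{-\beta/(2\beta+1)} .
$$

*The same holds for countable families satisfying (3) with $\Sigma<\infty$, with an infimum in the definition of $\pi_*$.*

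*(b) For large $n$ and every $a$ with $500\log n\le a\le n^{1/(4\beta+1)}$, there is a BM scheme with constant $K$ and $\pi_*\le Ca$ whose test $1\{T_S>0\}$ has level $\alpha$ and radius at most $C(na)^{-\beta/(2\beta+1)}$.*

In the usual applications, $\Sigma$ is bounded and some small model has a bounded penalty. Part (a) then says that the test cannot improve on the estimation rate, however rich the family and however the test is calibrated. This proves Langovoy's conjecture for all such schemes. The next theorem shows how far larger penalties can go.

**Theorem 4 (Simultaneous adaptation).** *Fix $K>1$ and $0<\beta_1\le\beta_2$. The following are equivalent.*

*(i) $\beta_2\le2\beta_1$.*

*(ii) There are a constant $C$ and, for every large $n$, a BM scheme with constant $K$ and a post-selection test $\psi$ of level $\alpha$, such that for all $\beta\in[\beta_1,\beta_2]$*

$$
B(\beta)\le C\,n^{\frac1{2\beta+1}},\qquad \rho(\psi,\beta)\le C\Big(\frac{\sqrt{\log\log n}}{n}\Big)^{\frac{2\beta}{4\beta+1}} .
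$$

*Under (i) one can take $\psi=1\{T_S>0\}$. If (i) fails, the first inequality at $\beta_2$ forces the second to fail at $\beta_1$ by a positive power of $n$.*

*Remark 1.* By (4), the estimator in (ii) is rate-minimax over the whole interval. The impossibility statement concerns schemes whose optimality is certified by the oracle bound $B$. We do not claim it with $R$ in place of $B$. The condition $\beta_2\le2\beta_1$ also appears in the theory of adaptive confidence balls (Robins and van der Vaart [2006]), but our proof does not use that theory.

*Remark 2.* The lower bounds measure the information lost by keeping only $(S,\hat\theta)$. They do not apply to a test that returns to the full data. The upper bounds concern rates: we have not optimized the constants, and we do not claim that the scan of Example 2 can be computed quickly.

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

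Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* 31, 225–251.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3, 203–268.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

De, A., Nadimpalli, S. and Servedio, R. A. (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

Fromont, M. and Laurent, B. (2006). Adaptive goodness-of-fit tests in a density model. *Ann. Statist.* 34, 680–720.

Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* 33, 840–870.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.

Langovoy, M. (2007). Data-driven goodness-of-fit tests. arXiv:0708.0169.

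Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Ledwina, T. (1994). Data-driven version of Neyman's smooth test of fit. *J. Amer. Statist. Assoc.* 89, 1000–1005.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 907–927.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Massart, P. (2007). *Concentration Inequalities and Model Selection.* Lecture Notes in Math. 1896, Springer.

Mudholkar, G. S. (1966). The integral of an invariant unimodal function over an invariant convex set. *Proc. Amer. Math. Soc.* 17, 1327–1333.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Lecture Notes in Math. 1807, 169–187.

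Neyman, J. (1937). "Smooth test" for goodness of fit. *Skand. Aktuarietidskr.* 20, 149–199.

Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Comput. System Sci.* 49, 149–167.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 2477–2498.

## Appendix

Besides (2) and (4), we use the following standard facts.

- **(F1)** A standard Gaussian vector conditioned on a convex set of positive measure has covariance at most the identity (Brascamp and Lieb [1976]).
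- **(F2)** Marginals of log-concave functions are log-concave (Prékopa [1973]). In particular, the survival function $\bar F_\nu$ of $\chi^2_\nu$ is log-concave for $\nu\ge2$.
- **(F3)** A real variable with a log-concave density exceeds its mean with probability at least $1/e$ (see Lovász and Vempala [2007]). Thus $\bar F_\nu(\nu)\ge1/e$ for $\nu\ge2$.
- **(F4)** For $x\ge0$, $\bar F_\nu(\nu+2\sqrt{\nu x}+2x)\le e^{-x}$ (Laurent and Massart [2000]). In particular, $P(\chi_\nu>\sqrt\nu+\sqrt{2x})\le e^{-x}$.
- **(F5)** For $0\le s\le1/4$, $\log Ee^{s(\chi_1^2-1)}=-s-\frac12\log(1-2s)\le2s^2$.

### A. Lower bounds

The first lemma converts a bound on average power into a bound on the radius.

**Lemma 1.** *Let $\Lambda\ge1$, and put*

$$
k=\max\big(25,\lceil(2n\Lambda)^{1/(2\beta+1)}\rceil\big),\qquad \delta=\tfrac12nk^{-2\beta-1}.
$$

*Then $\delta\le1/(4\Lambda)$, and $\mathbb P_v(\theta\notin\Theta_\beta)\le8/k$ for all $v\le\delta$. If a level $\alpha$ test satisfies $\mathbb E_\delta\psi\le E_0\psi+\delta\Lambda$, then $\rho(\psi,\beta)\ge c(n\Lambda)^{-\beta/(2\beta+1)}$.*

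*Proof.* The bound on $\delta$ is immediate. Under $\mathbb P_v$ we have $\|\theta\|^2=v\chi_k^2/n$. By Chebyshev's inequality, $k/2\le\chi^2_k\le3k/2$ with probability at least $1-8/k$. On this event $k^{2\beta}\|\theta\|^2\le3/4$, so $\theta\in\Theta_\beta$. For $v=\delta$ we also have $\|\theta\|\ge k^{-\beta}/2$ on this event.

If $\rho(\psi,\beta)<k^{-\beta}/2$, it follows that $\mathbb E_\delta\psi\ge\frac34\cdot\frac{17}{25}>\frac12$. This contradicts $\mathbb E_\delta\psi\le\alpha+\frac14\le\frac12$. □

**Lemma 2.** *Let $S$ be a random index with finitely many values and entropy $H$. If random variables $\xi_m$ on the same space satisfy $Ee^{\xi_m}\le1$, then $E\xi_S\le H$. Moreover, for any real numbers $x_m$,*

$$
H\le Ex_S+\log\sum_me^{-x_m}. \tag{7}
$$

*Proof.* Let $\omega_m=P(S=m)$. By Jensen's inequality,

$$
E\xi_S-H=E\log(\omega_Se^{\xi_S})\le\log\sum_m\omega_mEe^{\xi_m}\le0.
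$$

In the same way, $H-Ex_S=E\log(e^{-x_S}/\omega_S)\le\log\sum_me^{-x_m}$. □

The next lemma is the main step.

**Lemma 3.** *Let $X$ be a standard Gaussian vector in a Euclidean space. Let $P_m$ be orthogonal projections onto finitely many subspaces $W_m$, and let $S=S(X)$ be a measurable index with entropy $H$. Suppose that for every $m$ and $w\in W_m$ the set*

$$
\mathcal K_m(w)=\{y\in W_m^\perp:\ S(w+y)=m\}
$$

*is convex. Let $\Pi$ be an orthogonal projection of rank $k$, and put $\kappa=E\min(\dim W_S,k)$ and $\eta=1+H$. Then every measurable $\psi=\psi(S,P_SX)\in[0,1]$ satisfies*

$$
E\big[\psi\,(\|\Pi X\|^2-k)\big]\le6\sqrt{\kappa\eta}+12\eta .
$$

*Proof.* Let $\mathcal G$ be the $\sigma$-field generated by $(S,P_SX)$. Given $S=m$ and $P_mX=w$, the vector $X-w$ is standard Gaussian on $W_m^\perp$ conditioned on $\mathcal K_m(w)$. Let $\mu_m(w)\in W_m^\perp$ be the mean of this law, with $\mu_m(w)=0$ if $\mathcal K_m(w)$ is a null set. Put

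$$
\mu=\mu_S(P_SX)=E[X-P_SX\mid\mathcal G],\qquad \tau_m=\operatorname{tr}(\Pi P_m),\qquad a_m=\|\Pi P_mX\|^2-\tau_m .
$$

Note that $0\le\tau_m\le\min(\dim W_m,k)$, so $E\tau_S\le\kappa$.

By (F1), $\operatorname{Cov}(X\mid\mathcal G)\preceq I-P_S$. Hence

$$
E\big[\|\Pi X\|^2-k\mid\mathcal G\big]\le\|\Pi(P_SX+\mu)\|^2-\tau_S\le(a_S)_++2\|\Pi P_SX\|\,\|\mu\|+\|\mu\|^2. \tag{8}
$$

The right side is nonnegative, and $\psi\in[0,1]$ is $\mathcal G$-measurable. It therefore suffices to bound the expectation of the right side.

*The last term.* Put

$$
\xi_m=\langle\mu_m(P_mX),X\rangle-\tfrac12\|\mu_m(P_mX)\|^2.
$$

Since $\mu_m(P_mX)\in W_m^\perp$, conditioning on $P_mX$ gives $Ee^{\xi_m}=1$. Conditioning on $\mathcal G$ gives $E\xi_S=\frac12E\|\mu\|^2$. Lemma 2 yields $E\|\mu\|^2\le2\eta$.

*The first term.* The eigenvalues of $P_m\Pi P_m$ lie in $[0,1]$ and sum to $\tau_m$. By (F5), for $0<s\le1/4$,

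$$
Ee^{s(a_m)_+}\le1+e^{2s^2\tau_m}\le e^{1+2s^2\tau_m}.
$$

Lemma 2 gives $E(a_S)_+\le2s\kappa+\eta/s$. Choosing $1/s=4+\sqrt{2\kappa/\eta}$, we obtain

$$
E(a_S)_+\le3\sqrt{\kappa\eta}+4\eta.
$$

*The middle term.* We have $E\|\Pi P_SX\|^2\le\kappa+E(a_S)_+\le(\sqrt\kappa+2\sqrt\eta)^2$. By the Cauchy–Schwarz inequality, the middle term of (8) has expectation at most

$$
2\sqrt{2\eta}\,(\sqrt\kappa+2\sqrt\eta)\le3\sqrt{\kappa\eta}+6\eta.
$$

Adding the three bounds proves the lemma. □

*Proof (Theorem 1).* Replace $Y$ by its projection onto the finite-dimensional space spanned by $\mathbb R^k$ and all the $V_m$. Let $\Pi$ be the projection onto $\mathbb R^k$. Under $\mathbb P_v$ we have $Y=\Gamma X$, where $\Gamma=(I+v\Pi)^{1/2}$ and $X$ is standard Gaussian. Differentiating the density of $Y$ gives

$$
\frac d{dv}\mathbb E_v\psi=\frac1{2(1+v)}\,\mathbb E_v\big[\psi\,(\|\Pi X\|^2-k)\big].
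$$

Put $W_m=\Gamma V_m$, a space of dimension $D_m$, and let $P_m$ be the projection onto it. For $g\in V_m$ we have $\langle Y,g\rangle=\langle X,\Gamma g\rangle$. So $\Pi_mY$ and $P_mX$ determine each other, and $\psi$ is a function of $(S,P_SX)$.

On an affine space $w+W_m^\perp$, the statistic $T_m$ is constant and every $T_{m'}$ is a convex function of $X$. The event $S=m$ is given by the inequalities

$$
T_{m'}-\pi(m')\le T_m-\pi(m)\quad\text{for all } m',
$$

which are strict for $m'<m$. Each of them defines a convex subset of $w+W_m^\perp$. Thus Lemma 3 applies and gives (6). □

*Proof (Proposition 1).* By Pythagoras' theorem, $n\|\hat\theta-\theta\|^2\ge\|\Pi_SZ\|^2$. The variables $\xi_m=\frac12(D_m\log2-\|\Pi_mZ\|^2)$ satisfy $Ee^{\xi_m}=1$. Let $H_\theta$ be the entropy of $S$ under $P_\theta$. Lemma 2 gives

$$
(\log2)\,E_\theta D_S\le r+2H_\theta,\qquad\theta\in\Theta_\beta. \tag{9}
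$$

In case (a), $H_\theta\le\log M\le r$, so $E_\theta D_S\le5r$.

In case (b), discard the models that are never selected. The remaining dimensions are distinct, so (7) with $x_m=D_m/4$ gives $H_\theta\le\frac14E_\theta D_S+2$. Then (9) yields $E_\theta D_S\le26r$.

For the first bound in (a), take $\Lambda=37\sqrt{r\log M}$, with $k$ and $\delta$ as in Lemma 1. For $v\le\delta$,

$$
\kappa_v\le5r+k\cdot\frac8k\le13r,\qquad\eta_v\le1+\log M\le3\log M.
$$

The right side of (6) is thus at most $\Lambda$. Integrating over $[0,\delta]$ and applying Lemma 1 proves the bound.

For the other two bounds, call a model *small* if $D_m\le208r$. In both cases, Markov's inequality shows that the selected model is small with probability at least $7/8$, for every $\theta\in\Theta_\beta$. The small models span a space of some dimension $N$, where $N\le208Mr$ in case (a) and $N\le208r$ in case (b).

Choose $\theta\in\mathbb R^{N+1}$ orthogonal to this space, with $\|\theta\|=(N+1)^{-\beta}$. Then $\theta\in\Theta_\beta$. Run the scheme on $Z$ and on $\sqrt n\theta+Z$. The projections onto every small model agree in the two runs. With probability at least $3/4$ both runs select a small model, and then they return the same pair $(S,\hat\theta)$. Hence $E_\theta\psi\le\alpha+\frac14<1-\alpha$, and so $\rho(\psi,\beta)\ge(N+1)^{-\beta}$. □

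### B. The construction

**Lemma 4.** *In Example 2 with $u=1$, let $Q_f=\|\Pi_fZ\|^2$ and $G=\max_{f\in\mathcal P}Q_f$. Define $t_0$ by $\bar F_D(t_0)=e^{-h}$. There is an absolute constant $c_1>0$ such that*

$$
E\exp\big(c_1|G-t_0|/\sigma\big)\le e .
$$

*Proof.* Condition (5) forces $q\ge2^{12}$. Hence $8\le h\le D$ and $\sigma^2\ge400b\ge56^2$. By (F3) and (F4),

$$
D<t_0\le D+4\sqrt{Dh}.
$$

*Step 1: the upper tail.* The convex function $-\log\bar F_D$ is at most $1$ at $D$ and equals $h$ at $t_0$. Its slope to the right of $t_0$ is therefore at least $(h/2)/(4\sqrt{Dh})=1/(8\sigma)$. A union bound over the $e^h$ polynomials gives

$$
P(G>t_0+x\sigma)\le e^{-x/8},\qquad x\ge0. \tag{10}
$$

*Step 2: pairs of models.* Let $f\ne g$ agree at exactly $i$ points of $\mathcal X$, so that $i<d\le\ell/2$. Put $j=ib$, $\nu=D-j\ge D/2$ and $t_1=t_0-j$. Then $\nu<t_1\le\nu+4\sqrt{Dh}$.

Let $\varphi$ be the density of $\chi_\nu^2$. For $s\in[t_1,t_1+\sigma]$,

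$$
-(\log\varphi)'(s)=\frac{s-\nu+2}{2s}\le\frac{6\sqrt{Dh}}D=\frac6\sigma .
$$

It follows that $\bar F_\nu(t_1)\ge\varphi(t_1)\int_0^\sigma e^{-6s/\sigma}ds\ge\varphi(t_1)\sigma/7$. So the hazard rate $\lambda=\varphi(t_1)/\bar F_\nu(t_1)$ satisfies $\lambda\le7/\sigma\le1/8$.

Let $U\sim\chi_j^2$ be the common part of the sums $Q_f$ and $Q_g$. Bound the concave function $\log\bar F_\nu$ by its tangent at $t_1$, and then use (F5):

$$
P(Q_f>t_0,\,Q_g>t_0)=E\bar F_\nu(t_0-U)^2\le\bar F_\nu(t_1)^2\,Ee^{2\lambda(U-j)}\le\bar F_\nu(t_1)^2e^{8\lambda^2j}.
$$

Here $8\lambda^2j\le392\,ib/\sigma^2\le i$. By (F3), we also have $e^{-h}=\bar F_D(t_0)\ge P(U\ge j)\bar F_\nu(t_1)\ge\bar F_\nu(t_1)/e$. Therefore

$$
P(Q_f>t_0,\,Q_g>t_0)\le e^{2-2h+i}. \tag{11}
$$

*Step 3: the second moment.* Let $i(f)$ be the number of roots of $f$ in $\mathcal X$. Expand $e^{i(f)}=\sum_I(e-1)^{|I|}$ over the subsets $I$ of these roots. A nonzero $f\in\mathcal P$ has fewer than $d$ roots, and exactly $q^{d-s}$ members of $\mathcal P$ vanish on a given set of size $s<d$. Since $\ell\le q$,

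$$
\sum_{f\ne0}e^{i(f)}\le\sum_{s<d}\binom\ell s(e-1)^sq^{d-s}\le e^h\,e^{e-1}.
$$

Let $N$ be the number of $f$ with $Q_f>t_0$. Then $EN=1$, and (11) gives $EN^2\le1+e^{e+1}<43$. By the Cauchy–Schwarz inequality, $P(G>t_0)\ge1/43$.

*Step 4: the lower tail.* The maximum $G$ is a convex function of $Z$, so $F(t)=P(G\le t)$ is log-concave by (F2). Step 3 and (10) give

$$
F(t_0)\le\tfrac{42}{43}<1-e^{-5}\le F(t_0+40\sigma).
$$

By concavity of $\log F$, there is an absolute constant $c'>0$ such that $F(t_0-x\sigma)\le e^{-c'x}$ for all $x\ge0$. Together with (10), this proves the lemma for small enough $c_1$. □

*Proof (Proposition 2).* Put $Q_f=\|\Pi_fZ\|^2$ for $f\in\mathcal P^u$. The maximum $G^*=\max_fQ_f$ is a sum of $u$ independent copies of $G$. With $\Delta=2z\sigma/c_1$, Lemma 4 and Markov's inequality give

$$
P(|G^*-ut_0|\ge\Delta)\le e^{u-2z}\le e^{-z}. \tag{12}
$$

Take $t=ut_0+\Delta$. The bound under $H_0$ follows.

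Under $P_\theta$, the sequence $(Y_j^2)$ has the law of $(Z_j^2+\zeta_j)$. Here the $\zeta_j$ are independent of each other and of $Z$, and $\zeta_j$ is chi-square with $2N_j$ degrees of freedom, where $N_j$ is Poisson with mean $n\theta_j^2/2$. In particular, $Ee^{-\zeta_j/2}=e^{-n\theta_j^2/4}$.

Hence $(T_f)_f$ has the law of $(Q_f+L_f)_f$, where $L_f$ is the sum of the $\zeta_j$ over the coordinates of $V_f$. The average of $L_f$ over all $f$ is $\bar L=q^{-1}\sum_{j\le k}\zeta_j$.

For a vector $w=(w_f)$, define

$$
\Psi(w)=P(Q_f+w_f\le t\ \text{ for all }f).
$$

This function is log-concave by (F2). For $g\in\mathcal P^u$, the permutation $(l,x,y,i)\mapsto(l,x,y+g_l(x),i)$ of the coordinates shows that $(Q_{f+g})_f$ has the same law as $(Q_f)_f$. So $\Psi$ is invariant under every shift $(w_f)\mapsto(w_{f+g})$.

The average of all shifts of $w$ is the constant vector whose entries equal the mean $\bar w$. By log-concavity, $\Psi(w)\le P(G^*\le t-\bar w)$. Applying this conditionally on the $\zeta_j$, and then using (12) and Markov's inequality, we get

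$$
P_\theta\big(\max_fT_f\le t\big)\le P(G^*\le t-2\Delta)+P(\bar L<2\Delta)\le e^{-z}+\exp\Big(q\Delta-\frac n4\sum_{j\le k}\theta_j^2\Big).
$$

The proposition follows with $C_1=8/c_1+4$. □

*Proof (Proposition 3).* Choose $A\ge6K$ such that $\sum_{N\ge1}(\sqrt2e^{-A/4})^N\le\alpha/2$. List $\{0\}$ first, and use the following penalties and weights.

| Model | Penalty | Weight |
|---|---|---|
| $\{0\}$ | $6Kp$ | $p$ |
| $\mathbb R^N$, $N\in\mathcal D$ | $6Kp+AN$ | $N$ |
| member of $\mathcal C_j$ | $6Kp+t_j$ | $p$ |

Since $(1+\sqrt2)^2<6$, condition (3) holds. Also $\Sigma\le e^{-1}+(e-1)^{-1}+1<2$. This proves statement 1.

We have $T_S>0$ exactly when some model strictly beats $\{0\}$. This happens when one of the scans exceeds its threshold, or when $\sum_{j\le N}Y_j^2>AN$ for some $N\in\mathcal D$. Since $P(\chi_N^2>AN)\le(\sqrt2e^{-A/4})^N$, statement 2 follows.

Statement 3 follows from the bound $\sum_{j>N}\theta_j^2\le N^{-2\beta}$, valid on $\Theta_\beta$. □

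### C. The optimality theorems

We use the following observation repeatedly. If a test has power at least $1-\alpha$ whenever $n\sum_{j\le k}\theta_j^2\ge\mathcal E$, then

$$
\rho(\psi,\beta)^2\le k^{-2\beta}+\mathcal E/n. \tag{13}
$$

*Proof (Theorem 2).* *Lower bound.* If $\log M\le r$, combine (2) with Proposition 1(a). If $\log M>r$, then $Mr\ge r\log M>r^2\ge k_{\rm t}$. Since $(n\sqrt{k_{\rm t}})^{1/(2\beta+1)}=k_{\rm t}$, we have $k_*=k_{\rm t}$, and (2) suffices.

*Upper bound when $k_*\le2^{14}r$.* Use the single model $\mathbb R^N$ with $N=\lceil\max(k_{\rm e},2^{-16}k_*)\rceil$. For $C_0\ge4$ its normalized risk is at most $N+k_{\rm e}\le r$. By Chebyshev's inequality, the level $\alpha$ chi-square test satisfies (13) with $k=N$ and $\mathcal E=C\sqrt N$. As $N\le2k_{\rm t}$, we have $\sqrt N/n\le CN^{-2\beta}$. The radius is therefore at most $Ck_*^{-\beta}$.

*Upper bound when $k_*>2^{14}r$.* Let $\varepsilon=1/(24C_K)$, where $C_K$ is the constant in (4) for $K=2$. Choose a power of two $q$ with

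$$
\frac{k_*}{4r}<q\le\frac{k_*}{2r}.
$$

Then $2^{12}<q\le M/2$. In Example 2 take

$$
u=1,\qquad\ell=q,\qquad b=\lfloor\varepsilon r/q\rfloor,\qquad d=\Big\lfloor\frac{\min\{q/400,\ \log(M/2)\}}{\log q}\Big\rfloor\ge1 .
$$

Since $k_*\le k_{\rm e}^2$, we have $r/q\ge2r^2/k_*\ge2C_0^2$. So $b\ge8$ for large $C_0$, and (5) holds. Moreover,

$$
\varepsilon r/2\le D\le\varepsilon r,\qquad k=qD\ge\varepsilon k_*/8,\qquad h\ge\tfrac12\min\{q/400,\ \log(M/2)\}.
$$

Apply Proposition 2 with $z=\log(4/\alpha)$. Then apply Proposition 3 with $K=2$, $p=\varepsilon r$ and $\mathcal D=\{\lceil k_{\rm e}\rceil\}$. The resulting scheme has at most $M/2+2\le M$ models. By (4), $R(\beta)\le r/2+Ck_{\rm e}$, which is at most $r$ for large $C_0$.

The test $1\{T_S>0\}$ satisfies (13) with

$$
\mathcal E=Cq\sqrt{D/h}\le C\sqrt{k_*}+\frac{Ck_*}{\sqrt{r\log M}}\le Cnk_*^{-2\beta}.
$$

The last step uses the first two terms of (1). Hence its radius is at most $Ck_*^{-\beta}$. □

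*Proof (Corollary 1).* Let $r=C'k_{\rm e}$. The second term of (1) is at least of order $k_{\rm t}$ if and only if $r\log M_n$ is. In that case the third term is too, because $M_nr\ge r\log M_n$. It remains to note that $k_{\rm t}/k_{\rm e}=n^{1/((2\beta+1)(4\beta+1))}$. □

*Proof (Theorem 3).* (a) Let $k$ be arbitrary and $v\le(K-1)/2$. In the notation of the proof of Theorem 1, $\sqrt{T_m}\le\sqrt{1+v}\,\|P_mX\|$. Put

$$
\xi=\max_m\big(\|P_mX\|-\sqrt{D_m}-\sqrt{2x_m}\big)_+ .
$$

By (F4) and a union bound, $\mathbb P_v(\xi>y)\le\Sigma e^{-y^2/2}$ for $y\ge0$. Hence $\mathbb E_v\xi^2\le2\pi_*$.

Let $\gamma=\sqrt{(K+1)/(2K)}<1$. Condition (3) gives $\sqrt{T_S}\le\gamma\sqrt{\pi(S)}+\sqrt K\,\xi$. The definition of $S$ gives $\pi(S)\le\min_m\pi(m)+T_S$. Combining the two,

$$
(1-\gamma)\sqrt{\pi(S)}\le\sqrt{\pi_*}+\sqrt K\,\xi,\qquad\text{so that}\qquad\mathbb E_v\pi(S)\le C\pi_* .
$$

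Both $D_m$ and $x_m$ are at most $\pi(m)$. With (7), this gives $\kappa_v\le C\pi_*$ and $\eta_v\le C\pi_*$.

Take $\Lambda=C'\pi_*$, with $C'$ depending only on $K$. Choose $C'$ so large that $\Lambda$ bounds the right side of (6) and $1/(4\Lambda)\le(K-1)/2$. With $k$ and $\delta$ as in Lemma 1, Theorem 1 gives

$$
\mathbb E_\delta\psi\le E_0\psi+\delta\Lambda. \tag{14}
$$

Lemma 1 now proves (a) for finite families.

For a countable family, a maximizer $S$ exists almost surely under every $P_\theta$; this is part of Massart [2007, Theorem 4.2]. The rule restricted to the first $M$ models agrees with $S$ as soon as $M\ge S$. For large $M$, the restricted scheme has a value of $\pi_*$ at most twice that of the full family. Inequality (14) does not use the level of the test, so it holds for the restricted schemes with $\Lambda=2C'\pi_*$. It passes to the limit by bounded convergence, and Lemma 1 applies again.

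(b) Put $N=(na)^{1/(2\beta+1)}$. The assumption $a\le n^{1/(4\beta+1)}$ means that $N\ge a^2$. Choose a power of two $q\in[N/a,2N/a)$, so that $a\le q\le2n$. Take

$$
u=1,\qquad \ell=\lfloor a\rfloor,\qquad b=8,\qquad d=\lfloor\ell/(400\log q)\rfloor.
$$

For large $n$ we have $d\ge1$, because $a\ge500\log n$. Then (5) holds, $\sigma\le80$ and $k=8\ell q\ge N$.

Apply Proposition 2 with $z=\log(4/\alpha)$, and Proposition 3 with $p=8a$ and $\mathcal D=\{1\}$. The scheme has $\pi_*\le Ca$. Its test satisfies (13) with $\mathcal E\le Cq\le CN/a=CnN^{-2\beta}$. Its radius is therefore at most $CN^{-\beta}$. □

*Proof (Theorem 4).* *Necessity.* Suppose that $B(\beta_2)\le Cn^{1/(2\beta_2+1)}$. Taking $\theta=0$ in the definition of $B$ shows that $\pi_*\le B(\beta_2)$. Theorem 3(a) then gives

$$
\rho(\psi,\beta_1)\ge c\,n^{\varepsilon}\,n^{-\frac{2\beta_1}{4\beta_1+1}},\qquad\varepsilon=\frac{\beta_1}{2\beta_1+1}\Big(\frac1{4\beta_1+1}-\frac1{2\beta_2+1}\Big).
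$$

If $\beta_2>2\beta_1$, then $\varepsilon>0$. This proves that (ii) implies (i), and also the last assertion of the theorem.

*Sufficiency.* Assume (i). Put $a=n^{1/(4\beta_1+1)}$ and choose $J$ with $a\le2^J<2a$. For $j=0,\dots,J-12$, let $\mathcal C_j$ be the family of Example 2 with

$$
q_j=\ell_j=2^{J-j},\qquad b=8,\qquad d_j=\Big\lfloor\frac{q_j}{400\log q_j}\Big\rfloor,\qquad u_j=\Big\lceil\log\frac{4(j+1)^2}\alpha\Big\rceil .
$$

Condition (5) holds, $\sigma_j\le80$, and $\mathcal C_j$ uses the first $k_j=8u_jq_j^2$ coordinates. Take the threshold $t_j$ from Proposition 2 with $z=u_j$. The null rejection probabilities sum to at most $\sum_je^{-u_j}\le\alpha/2$.

We have $u_jq_j\le Ca$ uniformly in $j$. So all the dimensions, and the logarithm of the total number of models, are at most $Ca$. Apply Proposition 3 with $p=Ca$ and $\mathcal D=\{1,\dots,n\}$. For $\beta\le\beta_2\le2\beta_1$ we have $a\le n^{1/(2\beta+1)}$, and hence $B(\beta)\le Cn^{1/(2\beta+1)}$.

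It remains to bound the radius. For $\beta\in[\beta_1,\beta_2]$ put $N=(n^2/\log\log n)^{1/(4\beta+1)}$. All the $u_j$ are at most $C\log\log n$. Thus, for large $n$ and uniformly in $\beta$,

$$
k_{J-12}<N\le a^2\le k_0.
$$

Let $j$ be the largest index with $k_j\ge N$. Since $u_j$ is nondecreasing in $j$, we have $k_j\le4k_{j+1}<4N$. By Propositions 2 and 3, the test $1\{T_S>0\}$ satisfies (13) with $k=k_j$ and

$$
\mathcal E=80C_1u_jq_j\le C\sqrt{u_jk_j}\le C\sqrt{N\log\log n}=CnN^{-2\beta}.
$$

Its radius is therefore at most $CN^{-\beta}=C(\sqrt{\log\log n}/n)^{2\beta/(4\beta+1)}$, which proves (ii). □
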